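\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Jol}{J_{\mathrm{ol}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\LARGE The Optimal Cost of Long Witsenhausen Chains\\ and the Price of Linear Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the multistage Witsenhausen problem of Zhu and Ba\c{s}ar, with
costs on signaling effort and on the terminal state only. They computed the
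value of linear signaling and proved that it approaches the signaling-idle
cost as the initial variance $P_0$ grows. We determine the value over
\emph{all} policies for long chains. For $N$ controllers with a fixed common
effort weight $k^2$ and noise variance $R$, the optimal cost is
$(1+o(1))k^2R\log^2N/(4N)$ as $N\to\infty$, uniformly over $P_0\ge R$. In
this range, linear signaling is asymptotically optimal if and only if
$P_0=o(R\log^2N)$. The results extend to unequal chains whose noise variances
are comparable, whose effort weights are bounded below, and whose first weight
is at least a fixed fraction of the harmonic mean of the weights. For such
chains, one formula gives the optimal cost within a constant factor at every
horizon and every initial variance. Finally, at any fixed horizon with equal
noise variances, the asymptotic equivalence to signaling idle extends to all
policies if $\sum_ik_i^{-2}\le3/5$ and fails if $\sum_ik_i^{-2}>e^2$.
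\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} Witsenhausen's counterexample \cite{Wit68}, a controller
that knows the state pays to move it, and a second controller tries to cancel
it from a noisy measurement. Although the data are linear, quadratic and
Gaussian, it can pay to gather the state into well separated clusters, which
no linear policy does.

Zhu and Ba\c{s}ar \cite{ZB26} place a chain of relays between these two
controllers. Each relay has one noisy measurement of the current state. They
reduce the best linear signaling cost $J_L^*$ to a scalar dynamic program.
When intermediate states are not charged, they prove that $J_L^*/\Jol\to1$ at
each fixed horizon as the initial variance tends to infinity, where $\Jol$ is
the cost of leaving all but the last controller idle
\cite[Thm.~III.7]{ZB26}. Their lower bound on the unrestricted value $J^*$ is
zero in this setting, and they leave open how far $J^*$ lies below $J_L^*$.
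We address that question.

For two stages much is known. Mitter and Sahai \cite{MS99} showed that
quantization can beat linear control by an unbounded factor. Grover, Park and
Sahai \cite{GPS13}, building on the information-theoretic bound of
\cite{GS10}, found the value within a constant factor. Wu and Verd\'u
\cite{WV11} proved by optimal transport that affine policies are suboptimal
for $k<0.564$ and large initial variance. Recently, Lu and Li \cite{LL26}
found the exact region of affine optimality, whose boundary tends to $k=2$,
and Quartz et al.\ \cite{QSDL26} obtained tight certified bounds at the
standard instance.

For longer chains, Etesami and Touri \cite{ET26} extend their result on the
absence of closed-form optimal policies to a model containing that of
\cite{ZB26}. Constant-factor results are known for a different problem, in
which two controllers with memory act over an infinite horizon \cite{PS13}.
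In the memoryless problem of Lipsa and Martins \cite{LM11}, also studied by
Polyanskiy and Wu \cite{PW16}, the noise is passed from stage to stage and
information dissipates. Here noise enters the state only through the actions,
and a longer chain lowers the cost.

Our main result, Theorem~\ref{thm:main}, gives $J^*$ with its exact leading
constant. For $k_i=k$ and $R_i=R$ it implies
\begin{equation}
  J^*=(1+o(1))\,\frac{k^2R\,\log^2N}{4N}\qquad(N\to\infty),
  \label{eq:headline}
\end{equation}
uniformly over $P_0\ge R$. The theorem covers all chains satisfying
Assumption~\ref{ass:reg}, and for them it is accurate within a constant factor
at every horizon. Under the same assumption, Theorem~\ref{thm:linear}
determines when linear signaling is asymptotically optimal and how much it can
lose. Theorem~\ref{thm:fixed} needs no such assumption. It gives conditions
under which the limit theorem of \cite{ZB26} holds, or fails, for unrestricted
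policies.

The lower bound rests on an entropy balance, in the tradition of Touchette and
Lloyd \cite{TL00} and of \cite{GS10}. We bound the entropy removed by a relay
in terms of its control amplitude, which yields a factor $\log N$ that
reduction to two stages misses. The upper bound adapts the lattice idea of
\cite{MS99,GPS13}: the relays form the clusters gradually, by many small
periodic corrections.

Section~\ref{sec:model} states the model and proves the lower bound.
Section~\ref{sec:value} constructs matching policies,
Section~\ref{sec:compare} makes the comparison with the linear and idle
benchmarks, and Section~\ref{sec:concl} lists open questions.

\section{The Multistage Problem and a General Lower Bound}
\label{sec:model}

Throughout we use the terminal-cost normalization of \cite{ZB26}. Logarithms
are natural, and $\|X\|=(\E X^2)^{1/2}$.

\begin{definition}\label{def:model}
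Let $N\ge2$. Let $X_0\sim\Normal(0,P_0)$ and $V_i\sim\Normal(0,R_i)$,
$1\le i<N$, be independent, with positive variances. Put $Y_1=X_0$ and
$Y_i=X_{i-1}+V_{i-1}$ for $2\le i\le N$. A policy consists of Borel maps
$\gamma_1,\dots,\gamma_N$ such that the actions $U_i=\gamma_i(Y_i)$ are square
integrable, where $X_i=X_{i-1}+U_i$. Given $k_i>0$, its cost is
\[
  J=\sum_{i=1}^{N-1}k_i^2\,\E U_i^2+\E X_N^2 .
\]
The infimum over all policies is $J^*$. The infimum over those with
$\gamma_1,\dots,\gamma_{N-1}$ linear is $J_L^*$, and the infimum over those
with $\gamma_1=\dots=\gamma_{N-1}=0$ is $\Jol$.
\end{definition}

Dividing all variables by $\sqrt{R_{N-1}}$ divides every cost by $R_{N-1}$. We
therefore assume from now on that $R_{N-1}=1$, so that $\Jol=P_0/(1+P_0)$.
Controllers $2,\dots,N-1$ are called \emph{relays}. Write $w_i=k_i^{-2}$ and
\[
  K=\sum_{i=1}^{N-1}w_i,\quad
  H=w_1+\sum_{i=2}^{N-1}\frac{w_i}{R_{i-1}},\quad
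  T=H\Jol .
\]
With equal noise variances, $H=K$. Let $R_-\le1\le R_+$ be the least and the
greatest of $R_1,\dots,R_{N-1}$.

For a given policy put $u_i=\|U_i\|$, $v_1=u_1$, and
$v_i=u_i/\sqrt{R_{i-1}}$ for $2\le i<N$. The Cauchy--Schwarz inequality gives
\begin{equation}
  \Bigl(\sum_{i<N}u_i\Bigr)^2\le K\sum_{i<N}k_i^2u_i^2,
  \qquad \sum_{i<N}v_i\le\sqrt{HJ}.
  \label{eq:cs}
\end{equation}
By the first inequality, $J^*$ is at least the two-stage value with $k^2=1/K$.
Quantization makes that value $O(K^{-1}\log K)$ for large $K$ \cite{GPS13}, so
this relaxation cannot prove \eqref{eq:headline}. The next bound uses the noise
at every hop, and it holds for all parameters.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $G=\sum_{i=1}^{N-2}R_i^{-1}$. The cost $J$ of every policy satisfies
\[
  \Jol\le 2eJ\,(1+w_1+w_1GJ)\bigl(1+\sqrt{KJ}\bigr)^2e^{2\sqrt{HJ}}.
\]
\end{proposition}

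\begin{IEEEproof}
We have $J>0$, since zero effort forces $J\ge\Jol$. Let
$Z\sim\Normal(0,\delta^2)$ be independent of $X_0$ and the noises, and define
$W\in\R^{N+1}$ by
\begin{gather*}
  W_i=Y_i-X_i-Z\quad(1\le i<N),\\
  W_N=Y_N,\qquad W_{N+1}=X_N+Z .
\end{gather*}
A \emph{shear} adds to one coordinate a Borel function of the others. It is a
bijection, and by Fubini's theorem it preserves Lebesgue measure.

We claim that the map $(X_0,V_1,\dots,V_{N-1},Z)\mapsto W$ is a composition of
shears. Note that $X_i=Y_1+\sum_{j\le i}\gamma_j(Y_j)$. First replace
$V_{i-1}$ by $Y_i=V_{i-1}+X_{i-1}$, for $i=2,\dots,N$ in turn. Next replace $Z$
by $Z+X_N$. Finally, for $i=1,\dots,N-1$ in turn, replace $Y_i$ by
\[
  W_i=Y_i-W_{N+1}+\sum_{j>i}\gamma_j(Y_j).
\]
Each step is a shear, which proves the claim.

It follows that $W$ has the same differential entropy as the Gaussian vector
$(X_0,V_1,\dots,V_{N-1},Z)$. That entropy is at most
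$\sum_i\frac12\log(2\pi e\|W_i\|^2)$, so
\begin{equation}
  P_0\,\delta^2\prod_{i=1}^{N-1}R_i\le\prod_{i=1}^{N+1}\|W_i\|^2 .
  \label{eq:volume}
\end{equation}
We estimate the factors. Since $W_1=-U_1-Z$, we have
$\|W_1\|^2\le w_1J+\delta^2$. For a relay, $W_i=V_{i-1}-U_i-Z$, and thus
\[
  \frac{\|W_i\|^2}{R_{i-1}}\le(1+v_i)^2+\frac{\delta^2}{R_{i-1}}
  \le e^{2v_i+\delta^2/R_{i-1}} .
\]
By \eqref{eq:cs},
\[
  \|W_N\|\le\sqrt{1+P_0}+\sqrt{KJ}\le\sqrt{1+P_0}\,\bigl(1+\sqrt{KJ}\bigr).
\]
Lastly, $\|W_{N+1}\|^2\le J+\delta^2$. Inserting these bounds in
\eqref{eq:volume} and using \eqref{eq:cs} again, we get
\[
  \Jol\le\Bigl(1+\frac{w_1J}{\delta^2}\Bigr)(J+\delta^2)
  \bigl(1+\sqrt{KJ}\bigr)^2e^{2\sqrt{HJ}+G\delta^2}.
\]
Take $\delta^2=J/(1+GJ)$, for which $\delta^2\le J$ and $G\delta^2\le1$.
\end{IEEEproof}

The auxiliary variable $Z$ is needed because controller~1 can make the state
discrete at arbitrarily small cost. We will match the bound on the following
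class of chains.

\begin{assumption}\label{ass:reg}
For a constant $B\ge1$ and all $1\le i<N$,
\[
  w_i\le B,\qquad B^{-1}\le R_i\le B,\qquad (N-1)w_1\le BK .
\]
\end{assumption}

No condition is placed on $P_0$, and the weights $k_i$ may be arbitrarily
large. A chain with $k_i=k$ and equal noise variances qualifies with
$B=\max\{1,k^{-2}\}$. So does any family whose $k_i$ and $R_i$ lie in a fixed
compact subset of $(0,\infty)$, for a suitable $B$.

\section{The Unrestricted Value}
\label{sec:value}

Assumption~\ref{ass:reg} is in force in this section. The letter $C$ denotes
constants that depend only on $B$ and may change from line to line, and
``large'' means larger than such a constant.

\subsection{A gain schedule}

Our policies have the form
\begin{equation}
  U_1=0,\qquad U_i=-a_i\,g(Y_i)\quad(2\le i<N),
  \label{eq:policy}
\end{equation}
with $g$ either linear or periodic. The gains are chosen so that $v_i$ is
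nearly proportional to $w_i/R_{i-1}$, which is the case of equality in the
second part of \eqref{eq:cs}.

Let $D,t\ge0$, put $\Lambda=D+t$, and suppose that
\begin{equation}
  40B^2\le\Lambda\le\sqrt H .
  \label{eq:range}
\end{equation}
Then $H':=H-w_1\ge H/2$. Set $\lambda=(\Lambda+\log\Lambda)/H'$ and
$\tau_1=0$, and for $2\le i<N$ define
\begin{equation}
  a_i=\frac{\lambda w_i/R_{i-1}}{1+De^{-\tau_{i-1}}},\qquad
  \tau_i=\tau_{i-1}+a_i .
  \label{eq:gains}
\end{equation}
These satisfy $\tau_{N-1}\le\Lambda+\log\Lambda$ and
\[
  a_i\le\alpha:=4B^2\Lambda/H\le4B^2/\Lambda\le1/10 .
\]
We record two elementary facts. Comparison with an integral gives, for $s>0$,
\begin{equation}
  \sum_{i=2}^{N-1}a_ie^{-s\tau_{i-1}}\le e^{s\alpha}/s .
  \label{eq:riemann}
\end{equation}
Next, suppose that nonnegative numbers $m_i,b_i$ satisfy
$m_i\le(1-a_i)^2m_{i-1}+Ba_i^2+b_i$ for $2\le i<N$. Since
$(1-a_i)^2\alpha+a_i^2\le\alpha$, induction gives
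\begin{equation}
  m_i\le B\alpha+e^{-2\tau_i}\Bigl(m_1+\sum_{j=2}^ib_je^{2\tau_j}\Bigr).
  \label{eq:unroll}
\end{equation}

\begin{lemma}\label{lem:schedule}
Suppose that $HD^2e^{-2t}\le2\Lambda^2$, and that a policy of the form
\eqref{eq:policy}, \eqref{eq:gains} satisfies, for $2\le i<N$,
\begin{align}
  \|g(Y_i)\|&\le\sqrt{R_{i-1}}\,\bigl(1+De^{-\tau_{i-1}}+C\sqrt\alpha\bigr),
  \label{eq:h1}\\
  \|X_N\|&\le C\bigl(De^{-\tau_{N-1}}+\sqrt\alpha\bigr).
  \label{eq:h2}
\end{align}
Then $\sqrt{HJ}\le\Lambda+C\sqrt\Lambda$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:gains} and \eqref{eq:h1},
$u_i\le\lambda w_i(1+C\sqrt\alpha)/\sqrt{R_{i-1}}$. As
$H/H'\le1+2B/H\le1+\alpha$, it follows that
\begin{align*}
  H\sum_{i<N}k_i^2u_i^2
  &\le(\Lambda+\log\Lambda)^2\,\frac H{H'}\,(1+C\sqrt\alpha)^2\\
  &\le\Lambda^2+C\Lambda^{3/2}.
\end{align*}
Now sum the identity $a_i(1+De^{-\tau_{i-1}})=\lambda w_i/R_{i-1}$ over the
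relays. By \eqref{eq:riemann},
\[
  \tau_{N-1}\ge\Lambda+\log\Lambda-De^{\alpha}\ge t+\log\Lambda-8B^2,
\]
because $e^\alpha\le1+2\alpha$ and $D\alpha\le4B^2\Lambda^2/H\le4B^2$. Hence
\eqref{eq:h2} gives
\[
  H\|X_N\|^2\le CHD^2e^{-2t}\Lambda^{-2}+CH\alpha\le C\Lambda .
\]
Thus $HJ\le\Lambda^2+C\Lambda^{3/2}$.
\end{IEEEproof}

\begin{proposition}[Linear policy]\label{prop:lin}
Let $\Lambda=\frac12\log T+\sqrt{P_0/R_-}$. If $T$ is large and
$\Lambda^2\le H$, then $\sqrt{HJ_L^*}\le\Lambda+C\sqrt\Lambda$.
\end{proposition}

\begin{IEEEproof}
Take $g(y)=y$, $U_N=0$, $D=\sqrt{P_0/R_-}$ and $t=\frac12\log T$. Then
\eqref{eq:range} holds, and
\[
  HD^2e^{-2t}=(1+P_0)/R_-\le B+\Lambda^2\le2\Lambda^2 .
\]
For each relay, $\|X_i\|^2=(1-a_i)^2\|X_{i-1}\|^2+a_i^2R_{i-1}$. So
\eqref{eq:unroll} gives $\|X_i\|\le\sqrt{P_0}\,e^{-\tau_i}+\sqrt{B\alpha}$ for
$1\le i<N$. This implies \eqref{eq:h1} and \eqref{eq:h2}, and
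Lemma~\ref{lem:schedule} applies.
\end{IEEEproof}

\subsection{A periodic policy}

The term $\sqrt{P_0/R_-}$ pays for carrying the state to the origin. We remove
it by contracting toward the nearest point of a lattice. The difficulty is that
the midpoints between lattice points are then equilibria too, and mass lingers
near them. We make them repel three times as fast as the lattice attracts.

\begin{proposition}[Periodic policy]\label{prop:periodic}
If $H$ is large, there is a policy, not depending on $P_0$, whose cost
satisfies
\[
  \sqrt{HJ}\le\tfrac12\log H+C\sqrt{\log H}\quad\text{for every }P_0>0 .
\]
\end{proposition}

\begin{IEEEproof}
Let $L=4\sqrt{B\log H}$, and let $g$ be the $24L$-periodic function with
\[
  g(y)=\begin{cases}y,&-9L\le y\le9L,\\ 3(12L-y),&9L\le y\le15L.\end{cases}
\]
Let $d(y)$ be the distance from $y$ to $24L\Z$. The function $g$ is odd and
$3$-Lipschitz, and $|g|\le\min\{d,9L\}$.

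Use \eqref{eq:policy} and \eqref{eq:gains} with $t=\frac12\log H$ and
$D=C_1\sqrt B\,L$, where $C_1$ is the absolute constant in \eqref{eq:moment}
below. Let $U_N=g(Y_N)-Y_N$, so that $X_N=g(Y_N)-V_{N-1}$. For large $H$,
\eqref{eq:range} holds and $\tau_{N-1}\le\log H$. Also
$HD^2e^{-2t}=D^2\le\Lambda^2$. By Lemma~\ref{lem:schedule}, it suffices to
verify \eqref{eq:h1} and \eqref{eq:h2}.

\emph{Step 1: bounded noise.} Let $\bar V_i$ be $V_i$ clipped to $[-L,L]$. It
is centered, and its variance is at most $B$. The tail bound
$\Pr(|V_i|>x)\le e^{-x^2/(2B)}$ gives
\[
  \|V_i-\bar V_i\|^2\le\int_0^\infty 2s\,e^{-(L+s)^2/(2B)}ds
  \le2BH^{-8}=:\eta^2 .
\]
Define $\bar X_1=X_0$ and $\bar X_i=f_i(\bar X_{i-1})$ for $2\le i<N$, where
\[
  f_i(x)=x-a_i\,g(x+\bar V_{i-1}).
\]
The errors $\varepsilon_i=\|X_i-\bar X_i\|$ obey $\varepsilon_1=0$ and
$\varepsilon_i+\eta\le(1+3a_i)(\varepsilon_{i-1}+\eta)$. Therefore
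\begin{equation}
  \varepsilon_i+\eta\le\eta e^{3\tau_i}\le\sqrt{2B}/H\le C\sqrt\alpha .
  \label{eq:couple}
\end{equation}

\emph{Step 2: escape from the midpoints.} Fix the noises. Each $f_i$ commutes
with translation by $24L$ and moves no point by more than $9La_i<L$. Moreover:
\begin{itemize}
\item[(i)] On $[-8L,8L]$ we have $f_i(x)=(1-a_i)x-a_i\bar V_{i-1}$, which
again lies in $[-8L,8L]$.
\item[(ii)] If $8L\le d(x)\le10L$, then $d(f_i(x))\le d(x)-3La_i$. Indeed,
$g\ge3L$ on $[7L,11L]$, and $g$ is odd.
\item[(iii)] On $A=[10L,14L]$, the map $f_i$ is affine with slope $1+3a_i$.
\end{itemize}
By (i) and (ii), neither $\{d\le8L\}$ nor $\{d<10L\}$ is ever left. So if
$d(\bar X_j)\ge10L$, then $\bar X_1,\dots,\bar X_j$ lie in a single translate
of $A$ by a multiple of $24L$. By (iii), the initial points in $A$ for which
this happens form a set of length at most
\[
  4L\prod_{l=2}^{j}(1+3a_l)^{-1}\le4L\,e^{-5\tau_j/2},
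\]
where we used $a_l\le1/10$.

Let $\varphi_0$ be the density of $X_0$. For $x\in A$, each point $x+24Lm$,
$m\in\Z$, has modulus at least $10L$. Attach to it the adjacent interval of
length $10L$ on the side of the origin. These intervals do not overlap, and on
each of them $\varphi_0\ge\varphi_0(x+24Lm)$. Hence
$\sum_m\varphi_0(x+24Lm)\le1/(10L)$, whatever $P_0$ is. Since $X_0$ is
independent of the noises,
\[
  \Pr\bigl(d(\bar X_j)\ge10L\bigr)\le e^{-5\tau_j/2}.
\]

Suppose that $\tau_i\ge1$, and let $j$ be the last index with
$\tau_j\le\tau_i-2/3$. Then $\tau_j\ge\tau_i-1$. By (i) and (ii),
$d(\bar X_j)<10L$ implies $d(\bar X_i)\le8L$. Consequently
\begin{equation}
  q_i:=\Pr\bigl(d(\bar X_i)>8L\bigr)\le e^{-5(\tau_i-1)/2}.
  \label{eq:escape}
\end{equation}
This is trivially true when $\tau_i<1$ as well.

\emph{Step 3: contraction.} Put $m_i=\E\,d(\bar X_i)^2$, so that
$m_1\le144L^2$. Condition on $\bar X_{i-1}$, and let $\rho=d(\bar X_{i-1})$. If
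$\rho\le8L$, then by (i) the conditional mean of $d(\bar X_i)^2$ is at most
$(1-a_i)^2\rho^2+Ba_i^2$. Otherwise, as $\rho\le12L$,
\[
  d(\bar X_i)^2\le(\rho+9La_i)^2\le(1-a_i)^2\rho^2+525L^2a_i .
\]
Thus \eqref{eq:unroll} applies with $b_i=525L^2a_iq_{i-1}$. By
\eqref{eq:escape} and \eqref{eq:riemann} with $s=1/2$, the sum
$\sum_ja_jq_{j-1}e^{2\tau_j}$ is bounded by an absolute constant. Hence
\begin{equation}
  \sqrt{m_i}\le C_1Le^{-\tau_i}+\sqrt{B\alpha}.
  \label{eq:moment}
\end{equation}
The constant $C_1$ is absolute, and in particular it does not depend on $D$.

\emph{Step 4: the two hypotheses.} We have
\[
  |g(Y_i)|\le|V_{i-1}|+d(\bar X_{i-1})+|X_{i-1}-\bar X_{i-1}|.
\]
With \eqref{eq:couple}, \eqref{eq:moment} and $R_{i-1}\ge1/B$, this gives
\eqref{eq:h1}.

Next put $\bar X_N=g(\bar X_{N-1}+\bar V_{N-1})-\bar V_{N-1}$. Its modulus
equals $d(\bar X_{N-1})$ when that distance is at most $8L$, and it never
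exceeds $10L$. So $\|\bar X_N\|\le\frac54\sqrt{m_{N-1}}$. Since
$\|X_N-\bar X_N\|\le3\varepsilon_{N-1}+4\eta$, we obtain \eqref{eq:h2}.
\end{IEEEproof}

\subsection{The optimal cost}

\begin{theorem}[Value over all policies]\label{thm:main}
Under Assumption~\ref{ass:reg} there is a constant $C$, depending only on $B$,
such that for every $N\ge2$ and every $P_0>0$,
\begin{equation}
  \frac{\log^2(1+\sqrt T)}{CH}\le J^*\le\frac{C\log^2(1+\sqrt T)}{H}.
  \label{eq:order}
\end{equation}
If $T\ge3$, then moreover
\begin{equation}
  -3\log\log T-C\le\sqrt{HJ^*}-\tfrac12\log T\le C\sqrt{\log T}.
  \label{eq:sharp}
\end{equation}
In particular, $J^*=(1+o(1))\log^2T/(4H)$ as $T\to\infty$, uniformly in all
parameters for fixed $B$.
\end{theorem}

\begin{IEEEproof}
Assumption~\ref{ass:reg} gives $K\le BH$ and
$w_1G\le B(N-1)w_1\le B^3H$. Put $x=\sqrt{HJ^*}$. Multiplying the inequality of
Proposition~\ref{prop:lower} by $H$ and letting $J$ decrease to $J^*$, we get
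\begin{equation}
  \sqrt T\le Cx(1+x)^2e^{x}.
  \label{eq:implicit}
\end{equation}
The right side is at most $Cxe^{3x}\le e^{(C+3)x}-1$, which proves the lower
bound in \eqref{eq:order}. The lower bound in \eqref{eq:sharp} is trivial if
$x>\frac12\log T$. Otherwise $x(1+x)^2\le4\log^3T$, and it follows by taking
logarithms in \eqref{eq:implicit}.

For the upper bounds, first let $T$ be large, and recall that $T\le H$. If
$P_0\le1$, Proposition~\ref{prop:lin} applies with
$\Lambda\le\frac12\log T+\sqrt B$. If $P_0>1$, then $H\le2T$ and
Proposition~\ref{prop:periodic} applies. In both cases we obtain the upper
bound in \eqref{eq:sharp}, and hence the one in \eqref{eq:order}. For bounded
$T$, both follow from $HJ^*\le H\Jol=T$.
\end{IEEEproof}

For $k_i=k$, equal noise variances and $P_0\ge1$, we have $H=(N-1)/k^2$ and
$H/2\le T\le H$. Undoing the normalization gives \eqref{eq:headline}. Some
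restriction on cheap controllers is necessary: at $N=2$ and $P_0\ge1$, the
quantizer of \cite{GPS13} costs $O(H^{-1}\log H)$ as $k_1\to0$, which is below
the order in \eqref{eq:order}.

\section{Linear Signaling and Signaling Idle}
\label{sec:compare}

\subsection{Long chains}

We now evaluate the linear benchmark of \cite{ZB26} when the horizon and the
initial variance may vary together.

\begin{theorem}[Price of linear signaling]\label{thm:linear}
Let Assumption~\ref{ass:reg} hold with $B$ fixed, and put
$\Lambda_\pm=\frac12\log T+\sqrt{P_0/R_\mp}$. As $T\to\infty$, uniformly in all
parameters,
\begin{equation}
\begin{aligned}
  J_L^*&\ge(1-o(1))\min\{1,\Lambda_-^2/H\},\\
  J_L^*&\le(1+o(1))\min\{1,\Lambda_+^2/H\}.
\end{aligned}
\label{eq:linear}
\end{equation}
Along any sequence of problems with $T\to\infty$, the ratio $J_L^*/J^*$ tends
to $1$ if and only if $P_0=o(\log^2T)$. Furthermore, as $H\to\infty$,
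\begin{equation}
  \sup_{P_0>0}\frac{J_L^*}{J^*}=(1+o(1))\frac{4H}{\log^2H}.
  \label{eq:price}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bound in \eqref{eq:linear} is Proposition~\ref{prop:lin} when
$\Lambda_+^2\le H$, and it follows from $\Jol<1$ otherwise.

For the lower bound, fix $\epsilon\in(0,1)$ and put $\theta=\epsilon^{-1/2}$.
Suppose that a linear signaling policy has
$J\le(1-\epsilon)^2\min\{1,\Lambda_-^2/H\}$. We show that this is impossible
once $T$ exceeds a constant depending on $B$ and $\epsilon$.

Write $\sigma_i=\|X_i\|$. Since $X_{N-1}$ is centered Gaussian,
$\sigma_{N-1}^2/(1+\sigma_{N-1}^2)\le J\le1-\epsilon$. Thus
$\sigma_{N-1}\le\theta\sqrt J\le\theta$. Let $j\ge0$ be the first index with
$\sigma_j\le\theta$.

If $j\le1$, then $\sqrt{P_0}\le\theta+u_1\le\theta+\sqrt B$. Hence
\[
  \sqrt{HJ}\le(1-\epsilon)\bigl(\tfrac12\log T+\theta+\sqrt B\bigr),
\]
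which contradicts \eqref{eq:sharp} for large $T$.

Now let $j\ge2$. The triangle inequality gives
$\sum_{i\le j}u_i\ge\sqrt{P_0}-\theta$, and so
$\sum_{i\le j}v_i\ge\sqrt{P_0/R_+}-\theta$. By \eqref{eq:cs},
\[
  v_j\le\Lambda_-,\qquad
  \sum_{j<i<N}v_i\le\tfrac12\log T-\epsilon\Lambda_-+\theta .
\]
For a linear relay, the map $(X_{i-1},V_{i-1})\mapsto(X_i,V_{i-1}-U_i)$ is
linear with determinant $1$. Hadamard's inequality for the covariance matrix of
the image gives $\sigma_{i-1}\le(1+v_i)\sigma_i$. Therefore
\[
  \theta<\sigma_{j-1}\le(1+\Lambda_-)\sqrt T\,
  e^{\theta-\epsilon\Lambda_-}\,\theta\sqrt J .
\]
As $TJ\le HJ\le\Lambda_-^2$, we get
$1\le\Lambda_-(1+\Lambda_-)e^{\theta-\epsilon\Lambda_-}$. This is false for
large $T$, and \eqref{eq:linear} is proved.

The criterion for $J_L^*/J^*\to1$ follows on dividing \eqref{eq:linear} by
$J^*\sim\log^2T/(4H)$ and noting that $H/\log^2T\to\infty$.

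For \eqref{eq:price}, we have $J_L^*/J^*\le T/(HJ^*)$. By
Theorem~\ref{thm:main}, this is bounded for bounded $T$ and equals
$(4+o(1))T/\log^2T$ for large $T$. As $T\le H$, the upper bound follows. It is
attained asymptotically at $P_0=R_+H$, where $T\sim H$ and $J_L^*\to1$ by
\eqref{eq:linear}.
\end{IEEEproof}

With equal noise variances the two bounds in \eqref{eq:linear} agree. If
$K\to\infty$ and $P_0/K\to\beta\in(0,\infty]$, they give
$J_L^*/\Jol\to\min\{1,\beta\}$. For such chains, then, the equivalence to
signaling idle found in \cite{ZB26} sets in at $P_0\sim K$, while
$J^*/\Jol\to0$ throughout this range.

\subsection{Fixed horizon}

We return to the limit considered in \cite{ZB26}, where $P_0\to\infty$ with all
else fixed, and we drop Assumption~\ref{ass:reg}. A very diffuse state is
locally almost uniform, so we begin with an estimate for uniform states.

\begin{lemma}\label{lem:circle}
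Let $X$ be uniform on $[-M,M]$, let $U$ be any square integrable random
variable, and let $V\sim\Normal(0,1)$ be independent of $(X,U)$. Every bounded
Borel function $f$ of period $2M$ satisfies
\[
  \E\bigl(f(X+U+V)-V\bigr)^2\ge1-\tfrac53\,\E U^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\langle\cdot\rangle$ denote the average over a period, and let $\varphi$
be the standard normal density. The function
\[
  p(y)=2M\sum_{m\in\Z}\E\,\varphi(y+2Mm-X-U)
\]
is smooth, positive and periodic, with $\langle p\rangle=1$. Given that
$X+U+V$ equals $y$ modulo $2M$, the variable $V$ has mean $-p'/p$ and second
moment $1+p''/p$. Hence the error in question is at least $1-I$, where
$I=\langle(p')^2/p\rangle$. Nonnegativity of the conditional variance also
gives
\[
  (p')^2/p\le p+p'' .
\]
Multiply this by $(1-\frac54p)_+$, average, and integrate the last term by
parts. The result is
\[
  \Bigl\langle\Bigl(\frac1p-\frac52\Bigr)(p')^2\,\mathbf 1_{\{p<4/5\}}\Bigr\rangle
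  \le\bigl\langle p(1-\tfrac54p)_+\bigr\rangle\le\bigl\langle(p-1)^2\bigr\rangle,
\]
because $(p-1)^2-p(1-\frac54p)=(1-\frac32p)^2$. On $\{p\ge4/5\}$ we have
$1/p<5/2$, and so
\[
  I\le\bigl\langle(p-1)^2\bigr\rangle+\tfrac52\bigl\langle(p')^2\bigr\rangle .
\]
Let $\omega$ range over the nonzero multiples of $\pi/M$, and put
$\mu_\omega=\E e^{\ii\omega(X+U)}$. By Parseval's identity,
\[
  I\le\sum_\omega\bigl(1+\tfrac52\omega^2\bigr)e^{-\omega^2}|\mu_\omega|^2
  \le\frac53\sum_\omega\frac{|\mu_\omega|^2}{\omega^2}.
\]
Here we used that $(s+\frac52s^2)e^{-s}$ is largest on $s\ge0$ at
$s=(4+\sqrt{26})/5$, where it is less than $1.64$.

It remains to show that $\sum_\omega|\mu_\omega|^2/\omega^2\le\E U^2$. This
follows from the known formula for the Wasserstein distance to the uniform law
on a circle \cite{Gra20}; we include a direct argument. Extend
$q_\pm(x,s)=\Pr(\pm U>s\mid X=x)$ periodically in $x$, and put
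$F_\pm(y)=\int_0^\infty q_\pm(y\mp s,s)\,ds$. Since $\E e^{\ii\omega X}=0$,
\[
  \mu_\omega=\ii\omega\,\E\int_0^Ue^{\ii\omega(X+s)}ds
  =\ii\omega\bigl\langle e^{\ii\omega y}(F_+-F_-)\bigr\rangle .
\]
Any measurable $q$ with $0\le q\le1$ satisfies
$(\int_0^\infty q)^2\le\int_0^\infty2s\,q(s)\,ds$. Thus
$\langle F_+^2\rangle+\langle F_-^2\rangle\le\E U^2$. As $F_\pm\ge0$, Bessel's
inequality completes the proof.
\end{IEEEproof}

\begin{theorem}[Equivalence to signaling idle over all policies]\label{thm:fixed}
Fix $N\ge2$ and any positive $k_i$ and $R_i$ with $R_{N-1}=1$. Let
$P_0\to\infty$.
\begin{itemize}
\item[(a)] If $K\le3/5$, then $J^*/\Jol\to1$.
\item[(b)] Put $R_0=0$. If, for some $\omega>0$,
\[
  \Theta:=\sum_{i=1}^{N-1}w_i\,\omega^4e^{-\omega^2(1+R_{i-1})}>1,
\]
then $\limsup J^*/\Jol<1$. This is the case whenever $K>e^2(1+R_+)^2/4$, and in
particular when the noise variances are equal and $K>e^2$.
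\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Since $J^*\le\Jol<1$ and $\Jol\to1$, it suffices to show that
$J\ge1-o(1)$ uniformly over policies with $J\le1$. Put $U=X_{N-1}-X_0$ and
$V=V_{N-1}$, and let $\mathcal E=\sum_{i<N}k_i^2u_i^2$. By \eqref{eq:cs},
$\E U^2\le\frac35\mathcal E\le\frac35$. Also $X_N=f(Y_N)-V$, where
$f(y)=y+\gamma_N(y)$.

A coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on
$[-1,1]$. We may therefore realize $X_0$ as uniform on $[-M,M]$ given $M$, where
$M/\sqrt{P_0}$ is the length of a standard Gaussian vector in $\R^3$ and
$(M,X_0)$ is independent of the noises. Then $\E[1/M]\le P_0^{-1/2}$. With
$s=P_0^{1/6}$,
\begin{align*}
  \Pr(|Y_N|\ge M)&\le\Pr(|X_0|\ge M-s)+\Pr(|U+V|\ge s)\\
  &\le s\,\E[1/M]+\tfrac85s^{-2}\le3P_0^{-1/3}.
\end{align*}
Let $\ell=\sqrt{\log P_0}$. Clip $f$ to $[-\ell,\ell]$, restrict the result to
$[-M,M)$, and call its $2M$-periodic extension $f_M$. Clipping is
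$1$-Lipschitz, so $\|f_M(Y_N)-V\|\le\|X_N\|+\zeta$, where
\[
  \zeta=\|(|V|-\ell)_+\|+2\sqrt3\,\ell P_0^{-1/6}\longrightarrow0 .
\]
Applying Lemma~\ref{lem:circle} conditionally on $M$ gives
$(\|X_N\|+\zeta)^2\ge1-\mathcal E$. As $\|X_N\|\le1$, we conclude that
$J\ge1-2\zeta-\zeta^2$.

(b) Put $\beta_i=\omega^2e^{-\omega^2(1+R_{i-1})/2}$, so that
$\Theta=\sum_{i<N}w_i\beta_i^2$. For small $\epsilon>0$ use
\begin{align*}
  U_i&=-\epsilon w_i\beta_i\sin\omega Y_i\quad(1\le i<N),\\
  U_N&=\epsilon\sin\omega Y_N-Y_N .
\end{align*}
Then $X_N=\epsilon\sin\omega Y_N-V_{N-1}$. The conditional cost given $X_0$ is
a continuous function of $X_0$ with period $2\pi/\omega$. As $P_0\to\infty$,
the cost therefore tends to its value for $X_0$ uniform on a period. We compute
that value.

For $i<N$ we have $X_i=X_0+O(\epsilon)$ surely. So
$\E\sin^2\omega Y_i=\frac12+O(\epsilon)$ for all $i\le N$, and the effort is
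$\frac12\epsilon^2\Theta+O(\epsilon^3)$. Further,
\begin{align*}
  \E\cos\omega X_{N-1}
  &=-\omega\sum_{i<N}\E[U_i\sin\omega X_0]+O(\epsilon^2)\\
  &=\frac{\epsilon\omega}2\sum_{i<N}w_i\beta_ie^{-\omega^2R_{i-1}/2}+O(\epsilon^2).
\end{align*}
Gaussian integration by parts now gives
\begin{align*}
  \E[V_{N-1}\sin\omega Y_N]&=\omega e^{-\omega^2/2}\,\E\cos\omega X_{N-1}\\
  &=\tfrac12\epsilon\Theta+O(\epsilon^2).
\end{align*}
Hence $\E X_N^2=1-\epsilon^2\Theta+\frac12\epsilon^2+O(\epsilon^3)$. The
limiting cost is $1-\frac12\epsilon^2(\Theta-1)+O(\epsilon^3)$, which is less
than $1$ for small $\epsilon$.

Finally, the choice $\omega^2=2/(1+R_+)$ gives
$\Theta\ge4e^{-2}K/(1+R_+)^2$.
\end{IEEEproof}

Because $J_L^*/\Jol\to1$ by \cite[Thm.~III.7]{ZB26}, part~(b) shows that linear
signaling is strictly suboptimal for all large $P_0$ whenever $\Theta>1$, at
any horizon. The two-stage theorem of \cite{LL26}, combined with
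\eqref{eq:cs}, would give part~(a) only for $K\le1/4$. At $N=2$, the advantage
of nonlinear policies persists as $P_0\to\infty$ when $k<2/e$. It vanishes when
$k\ge\sqrt{5/3}$, even though by \cite{LL26} affine policies are not exactly
optimal for any $k<2$ once $P_0$ is large.

\section{Conclusions}
\label{sec:concl}

Under the terminal-cost normalization and Assumption~\ref{ass:reg}, the
multistage Witsenhausen problem has value $(1+o(1))\log^2T/(4H)$ as
$T\to\infty$. To leading order, this is the effort needed to remove
$\frac12\log T$ nats of entropy through noisy measurements. Linear relays also
pay to carry the state to the origin, and that expense is what makes them no
better than idle for large $P_0$. Periodic relays avoid it by leaving the coarse
position of the state to the terminal controller.

Several questions remain open. The second-order terms in \eqref{eq:sharp} do
not match, and Theorem~\ref{thm:fixed} does not locate the exact threshold
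between its two cases. We also have no matching bounds when the effort weights
tend to zero as the horizon grows, or when intermediate states are charged.

\end{document}
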